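# Safe Policy Improvement When Every MDP Is Seen Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-stationary decision problem, every episode may be governed by a new Markov decision process (MDP), so each MDP leaves behind a single trajectory. Safe algorithms for this setting rely on products of importance ratios, whose variance grows exponentially with the horizon $H$. We determine how much of this cost is unavoidable. Let $\Delta$ be the Hilbert projective distance between the candidate and behavior policies, summed over states, and let $\theta=\tanh(\Delta/4)$. With $k$ episodes and $H^{n-1}\ll k\ll H^n$, the minimax error in the candidate's performance is asymptotically between $\theta^n$ and $6\theta^n$. Safely detecting an improvement of size $\epsilon$ therefore takes $H^{(1+o(1))\log(1/\epsilon)/\log(1/\theta)}$ episodes. An explicit model-free algorithm attains this rate with a finite-sample safety guarantee. It needs no mixing assumption and no bound on the number of distinct MDPs. If the candidate drops even one action, $e^{\Omega(\sqrt H)}$ episodes are necessary.

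## 1 Introduction

A patient's physiology, a user's interests and a robot's hardware all vary from one episode to the next. Chandak et al. [1] model such problems as a stochastic sequence of MDPs. Their algorithm, SPIN, estimates how a candidate policy would have performed in each past episode and forecasts the resulting trend. It deploys the candidate only if the forecast passes a safety test.

The per-episode estimates come from importance sampling [2]. Chandak et al. name the resulting variance as a limitation and suggest that better estimators, such as doubly robust ones [3], could help. For stationary problems, this *curse of horizon* is broken by pooling episodes to learn a model or a ratio of state distributions [4, 5]. Pooling is not valid when the MDP keeps changing, because a mixture of MDPs is not an MDP. Yet each trajectory, taken alone, is still Markov. This leads to our question: *What is the Markov property worth if no MDP is ever seen twice?*

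Other work on forecasting performance also uses products of importance ratios [6, 7], or treats contextual bandits [8]. Methods for latent MDPs require separation and mixing [9], or have a cost that is exponential in the number of distinct MDPs [10]. The closest minimax result is by Hu and Wager [11]. They allow every trajectory to have its own dynamics, and even hidden states, but their sample complexity is exponential in an assumed mixing time. The closest estimators expand performance in a Taylor series around the behavior policy. The convergence guarantee of Tang et al. [12] covers policies within distance about $1/H$. The bias bounds of Farias et al. [13] and Johari et al. [14] grow with the mixing time or the horizon.

**Contributions:** We give matching upper and lower bounds for each fixed pair of full-support policies. Up to a factor of six, the minimax error is a staircase: multiplying the number of episodes by $H$ multiplies the error by $\theta$. For example, if the candidate doubles the odds of one action in each of two states, then $\theta=1/3$. At any fixed accuracy, the cost is thus polynomial in the horizon. However, no method is polynomial in $H$ and $1/\epsilon$ jointly. We also show that polynomial cost requires full support of the *candidate*, and not only of the behavior policy. To our knowledge, these are the first matching bounds for this problem without mixing or a bound on the number of MDPs.

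**Limitations:** Our results concern finite MDPs whose dynamics are fixed within an episode. The exponent $1/\log(1/\theta)$ grows like $e^{\Delta/2}/2$, so the algorithm is useful only for moderate policy changes. The lower bound shows that this is unavoidable at long horizons. We do not claim that the factor six, or the exponent $\sqrt H$ for dropped actions, is sharp. We report no experiments.

## 2 Notation

Following [1], a non-stationary MDP (NS-MDP) is a random sequence $M_1,M_2,\dots$ of MDPs. They share finite state and action sets $\mathcal S$ and $\mathcal A$, a start distribution $d^0$ and a discount factor $\gamma\in(0,1)$. The *horizon* is $H:=1/(1-\gamma)$. Rewards lie in $[-1,1]$, and performance is normalized:

$$\rho(\pi,M):=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR^t,\qquad \rho(\pi,i):=\mathbb E[\rho(\pi,M_i)].$$

In episode $i$, a known full-support behavior policy $\beta_i$ generates one trajectory $(S_i^t,A_i^t,R_i^t)_{t\ge0}$ in $M_i$. The first $k$ trajectories form the data $\mathcal D$. Unlike [1], we impose no time limit on episodes. Section 4 explains why a long time limit makes no difference.

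## 3 The Problem of Learning from One Trajectory per MDP

**Problem Statement:** Given a policy $\pi^{\rm safe}$ and $\alpha\in(0,1/2)$, an algorithm is *safe* for episode $k+\delta$ if

$$\Pr\big(\rho(\mathtt{alg}(\mathcal D),k+\delta)\ge\rho(\pi^{\rm safe},k+\delta)\big)\ge1-\alpha.\tag{1}$$

We use the trend assumption of [1], with independence placed on the MDPs themselves.

**Assumption 1 (Smooth performance).** *Each $M_i$ is independent of all earlier MDPs and trajectories, and of $\beta_i$. There is a known basis $\phi:\mathbb N\to\mathbb R^{1\times d}$ such that, for every $\pi$, $\rho(\pi,i)=\phi(i)\mathbf w_\pi$ for some $\mathbf w_\pi\in\mathbb R^d$ and all $i\le k+\delta$.*

Our lower bounds need only i.i.d. sequences of MDPs, which satisfy Assumption 1 for every basis containing a constant. Fix a candidate $\pi$ and a policy $\beta\neq\pi$, and let $\beta_i=\pi^{\rm safe}=\beta$. We assume that $\pi$ and $\beta$ agree at two states $s_+$ and $s_-$, which will serve as terminal outcomes. We study two quantities.

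- The *minimax error* $\mathcal E(k,H)$ is the infimum of the $\epsilon$ for which some estimator is within $\epsilon$ of $\rho(\pi,k+\delta)$ with probability at least $1-\alpha$, in every i.i.d. NS-MDP.
- The *sample complexity* $N(\epsilon,H)$ is the least $k$ for which some algorithm has two properties in every i.i.d. NS-MDP. It satisfies (1). Whenever $\pi$ outperforms $\beta$ by at least $\epsilon$, it returns a policy strictly better than $\beta$ with probability at least $1-\alpha$.

**Hardness of the Problem:** The usual requirement for off-policy evaluation is that $\pi/\beta$ be bounded. This is not enough here, even if $\pi/\beta\le1.01$ everywhere.

**Theorem 1 (Dropping an action).** *If $\pi(a|s)=0$ for some $s$ and $a$, then for all sufficiently large $H$,*

$$N(1/5,H)\ge(1-2\alpha)\exp\big(\beta(a|s)\lfloor\sqrt H/4\rfloor\big).$$

Proofs of all theorems appear in the appendix.

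**A two-sided assumption:** Theorem 1 suggests controlling $\pi/\beta$ from below as well. Define

$$\Delta(\pi,\beta):=\sum_{s\in\mathcal S}\Big(\max_a\log\frac{\pi(a|s)}{\beta(a|s)}-\min_a\log\frac{\pi(a|s)}{\beta(a|s)}\Big).$$

For softmax policies, each summand is the range of the change in that state's logits.

**Assumption 2 (Finite projective distance).** *There is a known $\Delta\in(0,\infty)$ with $\Delta(\pi,\beta_i)\le\Delta$ for all $i$ and all policies $\pi$ under consideration.*

We write $\theta:=\tanh(\Delta/4)$, which is Birkhoff's contraction coefficient for projective diameter $\Delta$ [15]. The following bound applies to every method, including model-based ones.

**Theorem 2 (Lower bound).** *Let $\Delta=\Delta(\pi,\beta)<\infty$ and $\eta\in(0,1)$. There is $c>0$, depending only on $\pi,\beta,\alpha,\eta$, such that for all integers $n\ge1$, all $H\ge n^4/c$ and all $k\le(cH/n^2)^n$,*

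$$\mathcal E(k,H)\ge(1-\eta)\theta^n\qquad\text{and}\qquad N\big((1-\eta)\theta^n,H\big)>k.$$

## 4 A Safe Algorithm with Polynomial Dependence on the Horizon

We keep the outline of SPIN and replace its performance estimates and confidence intervals.

**Performance Estimation:** Join $\beta$ to $\pi$ by the policies $\pi_z(a|s)\propto\beta(a|s)^{1-z}\pi(a|s)^z$. One trajectory of $\beta$ estimates the $j$th derivative of performance at $z=0$ with variance of order $H^j$. We will show that performance is analytic in the strip $|\operatorname{Im}z|<3.14\ldots/\Delta$, *whatever the MDP and the discount factor*. The first few derivatives therefore determine the value at $z=1$ up to a geometrically small error.

To use this, map the unit disk onto the strip by $z(w):=(4/\Delta)\operatorname{artanh}w$, so that $z(\theta)=1$. Continuing a Taylor series through a change of variable in this way is a classical device; see Barvinok [16]. For a power series $F(w)=\sum_jF_jw^j$, let

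$$\Lambda_n[F]:=\sum_{j=0}^{n-1}c_jF_j,\qquad c_j:=\frac{\theta^j-\theta^{2n-j}}{1-\theta^{2n}}\in[0,\theta^j].$$

Our estimate from a single trajectory is

$$\hat\rho_n(\pi):=(1-\gamma)\sum_{t\ge0}\gamma^tR^t\,\Lambda_n[W^t],\qquad W^t(w):=\prod_{l=0}^t\frac{\pi_{z(w)}(A^l|S^l)}{\beta(A^l|S^l)}.\tag{2}$$

For $n=1$ this is the observed return. Per-decision importance sampling would use $W^t(\theta)$ in place of $\Lambda_n[W^t]$.

**Theorem 3 (Horizon-free bias).** *Suppose $\Delta(\pi,\beta)\le\Delta$ and $\theta^n\le1/3$. In every MDP $M$,*

$$\big|\mathbb E\hat\rho_n(\pi)-\rho(\pi,M)\big|\le6\theta^n,\qquad\mathbb E\hat\rho_n(\pi)^2\le V_n:=3\sum_{j=0}^{n-1}(36\theta^2H)^j\le4(36H)^{n-1}.$$

By comparison, take one state and reward one. Per-decision importance sampling then has infinite variance once $\gamma^2\sum_a\pi(a)^2/\beta(a)>1$. For any $\pi\ne\beta$, this happens at all large horizons.

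**Forecast:** Let $\Phi$ have rows $\phi(1),\dots,\phi(k)$ and full column rank. Let $v:=\phi(k+\delta)(\Phi^\top\Phi)^{-1}\Phi^\top$ be the least-squares forecasting weights, assumed nonzero. Let $\Pi$ be a finite set of policies containing $\pi^{\rm safe}$, and write $\hat\rho_n(\pi,i)$ for (2) computed from episode $i$. We use Catoni's function [17], $\chi(y):=\operatorname{sign}(y)\log(1+|y|+y^2/2)$, to define

$$\tilde\rho(\pi):=\frac1\lambda\sum_{i=1}^k\chi\big(\lambda v_i\hat\rho_n(\pi,i)\big),\qquad \mathrm{rad}:=6\|v\|_1\theta^n+\|v\|_2\sqrt{2V_nL},$$

where $L:=\log(2|\Pi|/\alpha)$ and $\lambda:=\sqrt{2L/V_n}\,/\|v\|_2$.

**Candidate Search and Safety Test:** Choose $\pi_c\in\arg\max_{\pi\in\Pi}\tilde\rho(\pi)$. Return $\pi_c$ if $\tilde\rho(\pi_c)-\tilde\rho(\pi^{\rm safe})>2\,\mathrm{rad}$, and return $\pi^{\rm safe}$ otherwise.

**Theorem 4 (Finite-sample safety).** *Suppose Assumptions 1 and 2 hold and $\theta^n\le1/3$. Each $\beta_i$ may depend on earlier trajectories. With probability at least $1-\alpha$,*

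$$|\tilde\rho(\pi)-\rho(\pi,k+\delta)|\le\mathrm{rad}\quad\text{for all }\pi\in\Pi.$$

*On this event, the returned policy is no worse than $\pi^{\rm safe}$. It is strictly better if some policy in $\Pi$ outperforms $\pi^{\rm safe}$ by more than $4\,\mathrm{rad}$.*

For the constant basis, $\|v\|_1=1$ and $\|v\|_2^2=1/k$. For $d$ Fourier features observed over whole periods, $\|v\|_2^2=d/k$ and $\|v\|_1\le\sqrt d$.

**Implementation details:** Only $n$ coefficients of $W^t$ are stored, and multiplying in the next factor takes $O(n^2)$ operations. If trajectories are cut after $T$ steps, the second-moment bound is unchanged and the bias grows by at most $\sqrt{V_n\gamma^T}$ (Appendix B.2). A time limit changes performance by at most $\gamma^T$ and only removes information, so the lower bounds also persist for large $T$.

## 5 Sample Complexity Analysis

Combining the two sides gives our main result.

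**Theorem 5 (Staircase law).** *Fix $\pi$, $\beta$ and $\alpha$, with $\Delta=\Delta(\pi,\beta)<\infty$, and let $H\to\infty$.*

*(a) If $n\ge1$ is fixed, $k/H^{n-1}\to\infty$ and $k/H^n\to0$, then*

$$\theta^n\le\liminf\mathcal E(k,H)\le\limsup\mathcal E(k,H)\le6\theta^n.$$

*(b) If $\epsilon\to0$ and $\log(1/\epsilon)=H^{o(1)}$, then*

$$N(\epsilon,H)=H^{(1+o(1))\log(1/\epsilon)/\log(1/\theta)}.$$

The theorem answers three questions.

**Q1:** *When can the curse of horizon be broken without stationarity?* For fixed $\epsilon\le1/5$, $N(\epsilon,H)$ is polynomial in $H$ if and only if $\pi$ has full support. This follows from Theorems 1 and 4. In [1], the candidate is regularized so that it will later collect useful data. Here, regularization also determines whether it can be certified efficiently from existing data.

**Q2:** *Can a better unbiased estimator do the same?* No. Suppose a single-trajectory estimator were unbiased in every MDP, with second moment at most $H^m$ for an integer $m$. Averaging over $\lceil H^{m+1/2}\rceil$ episodes would give $\mathcal E\to0$, contradicting part (a). Some bias is necessary for polynomial variance.

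**Q3:** *Does the difficulty come from the trend?* No. The hard instances have constant expected performance for every policy, and they use only $O(n)$ distinct MDPs. Variation of the MDP around a flat trend already forces $H^{\Theta(\log H)}$ episodes at accuracy $\epsilon=1/H$.

## 6 Conclusion

When every MDP is seen once, the Markov property still reduces the cost of safe policy improvement to a polynomial in the horizon at each fixed accuracy. The degree of the polynomial is asymptotically $\log(1/\epsilon)/\log\coth(\Delta/4)$. Two questions remain open: the exact height of each step of the staircase, and the corresponding law when dynamics also change within an episode.

## 7 Broader Impact

Our guarantee concerns expected performance. It requires known action probabilities and a correct basis, and it does not protect individual episodes. The lower bounds also carry a practical warning. If the dynamics vary between episodes, the narrow intervals produced by stationary methods can be invalid even when no trend is present.

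---

# Supplementary Material

## A Hardness Results

### A.1 Preliminary

We use the moment-matching method [18]. For a continuous real function $g$ on $[-1,1]$, let $E_n(g)$ be its uniform distance from the polynomials of degree at most $n$.

**Property 1 (Classical; [19] and [20, Theorem 8.2]).**

(a) There are probability measures $\lambda_+,\lambda_-$ on $[-1,1]$, supported on at most $n+2$ points, whose moments agree up to order $n$ and which satisfy $\int g\,d\lambda_+-\int g\,d\lambda_-=2E_n(g)$.

(b) For $a>1$, $E_n\big(1/(x+a)\big)=(a-\sqrt{a^2-1})^n/(a^2-1)$.

(c) If $g$ is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-major axis $(\varrho+1/\varrho)/2$, where $\varrho>1$, then $E_n(g)\le2B\varrho^{-n}/(\varrho-1)$.

Let $\mu_b(x):=(x+b)/(1+bx)$. With $a=1/b$ we have $\mu_b(x)=a-(a^2-1)/(x+a)$. Part (b) therefore gives

$$E_n(\mu_b)=\vartheta^n\quad\text{when }b=\frac{2\vartheta}{1+\vartheta^2},\ \ \vartheta\in(0,1).\tag{3}$$

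Both lower bounds use a family $M_{x,\sigma}$ with $x\in[-1,1]$ and $\sigma\in\{\pm1\}$. The dynamics depend only on $x$. The states $s_\pm$ are absorbing and pay $\pm\sigma$ per step, and all other rewards are zero. Under $\beta$, absorption occurs almost surely.

Put $g(x):=\rho(\pi,M_{x,1})$, take $\lambda_\pm$ from Property 1(a), and fix $\eta'\in[0,1)$. Define two laws $\nu_\pm$ on MDPs as follows. Draw $\sigma$ uniformly. With probability $\eta'$ set $x=0$, and otherwise draw $x$ from $\lambda_{\pm\sigma}$.

Let $\tau$ be the state-action path of $\beta$ up to absorption, and let $Q_\pm$ be the law of $(\sigma,\tau)$ under $\nu_\pm$. Given $(\sigma,\tau)$, the full trajectory has the same law under both.

**Lemma 1.** *If $\mathrm{TV}(Q_+^{\otimes k},Q_-^{\otimes k})<1-2\alpha$, then $\mathcal E(k,H)\ge(1-\eta')E_n(g)$. Moreover, $N(\epsilon,H)>k$ whenever $0<\epsilon\le(1-\eta')E_n(g)-\mathrm{TV}(Q_+,Q_-)$.*

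*Proof.* Write $\rho_\pm$ for performance when the $M_i$ are i.i.d. from $\nu_\pm$. The law $\nu_-$ is $\nu_+$ with all rewards negated, so $\rho_-=-\rho_+$ for every policy. By construction, $\rho_+(\pi)=(1-\eta')E_n(g)$. Returns lie in $[-1,1]$, so $|\rho_+(\beta)|\le\mathrm{TV}(Q_+,Q_-)$.

With at most $k$ trajectories, no event can have probability at least $1-\alpha$ under $\nu_+$ and at most $\alpha$ under $\nu_-$. An estimator with error below $\rho_+(\pi)$ would give such an event, namely that the estimate is positive. An algorithm as in the definition of $N$ would also give one, namely $\rho_+(\mathtt{alg}(\mathcal D))>\rho_+(\beta)$. Indeed, this event is a strict improvement under $\nu_+$ and a safety violation under $\nu_-$. ∎

### A.2 Proof of Theorem 1

Start in $s$. Action $a$ leads to $s_-$. Every other action leads to $s_+$ with probability $y=(1+x)/2$ and otherwise stays in $s$. Since $\pi$ never plays $a$,

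$$g(x)=\frac{\gamma y}{1-\gamma+\gamma y}=\frac\gamma2\big(1+\mu_b(x)\big),\qquad b=\frac{H-1}{H+1}.$$

Take $n=\lfloor\sqrt H/4\rfloor$ and $\eta'=0$. By (3) and Bernoulli's inequality,

$$E_n(g)=\frac\gamma2\Big(\frac{\sqrt H-1}{\sqrt H+1}\Big)^n\ge\frac\gamma4.$$

A path absorbed within $n$ steps has a probability that is a polynomial in $x$ of degree at most $n$. Hence $Q_+$ and $Q_-$ agree on these paths. The remaining paths have total probability at most $(1-\beta(a|s))^n$. It follows that $\mathrm{TV}(Q_+^{\otimes k},Q_-^{\otimes k})\le ke^{-n\beta(a|s)}$. For large $H$ we have $\gamma/4-e^{-n\beta(a|s)}\ge1/5$, and Lemma 1 finishes the proof. ∎

### A.3 Proof of Theorem 2

**Construction.** Label the states where $\pi$ and $\beta$ differ as $1,\dots,m$. At state $j$, let $a_j^+$ and $a_j^-$ attain the largest ratio $u_j$ and the smallest ratio $l_j$ of $\pi/\beta$. Then $\prod_ju_j/l_j=e^\Delta$.

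Let $p:=\min_{s,a}\beta(a|s)$ and $q:=C_0n^2/H$. We will first choose $C_0$ large and then choose $c$ small. Since $q\le C_0c$, we may assume $q\le1/(80m)$ and $H\ge2$.

Arrange the states on a line, with $s_-$ at position $0$ and $s_+$ at position $m+1$, and start at state $1$. Set

$$t_0=q(1-x),\qquad t_m=q(1+x),\qquad t_j=1\quad(0<j<m).$$

At state $j$, action $a_j^+$ moves right with probability $pt_j/\beta(a_j^+|j)$. Action $a_j^-$ moves left with probability $pt_{j-1}/\beta(a_j^-|j)$. In all other cases the state is unchanged.

Under $\beta$, this is a symmetric walk whose two exit probabilities have a sum that does not depend on $x$. Under $\pi$, the odds of leaving on the right are multiplied by about $e^\Delta$.

**Step 1: Performance is far from every polynomial of degree $n$.** In this step, implicit constants depend only on $\pi$ and $\beta$. Put $\kappa:=(1-\gamma)/(\gamma p)$, which is at most one for small $c$. For $\sigma=1$, the normalized values $U_j$ of $\pi$ satisfy $U_0=-1$, $U_{m+1}=1$ and

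$$\kappa U_j+u_jt_j(U_j-U_{j+1})+l_jt_{j-1}(U_j-U_{j-1})=0,\qquad1\le j\le m.$$

By Cramer's rule, $g=U_1$ is a ratio of two determinants. Each is a polynomial in $(t_0,t_m,\kappa)$.

At $\kappa=0$, split each row into its right-moving and left-moving parts and expand by multilinearity. A right-moving row followed by a left-moving row gives two proportional rows, so such terms vanish. In each surviving term, the first $j$ rows move left and the others move right, for some $0\le j\le m$. This term contributes $\prod_{i\le j}l_it_{i-1}\prod_{i>j}u_it_i$ to the denominator. Its contribution to the numerator is the same if $j=0$ and is negated otherwise.

After division by $\prod_iu_i$, the numerator and denominator at $\kappa=0$ are thus

$$t_m-e^{-\Delta}t_0-Kt_0t_m\quad\text{and}\quad t_m+e^{-\Delta}t_0+Kt_0t_m,\qquad K:=\sum_{j=1}^{m-1}\prod_{i\le j}\frac{l_i}{u_i}.$$

Restoring $\kappa$ changes each by $O(\kappa)$. Divide both by $q(1+e^{-\Delta})$, and put $b:=\tanh(\Delta/2)=2\theta/(1+\theta^2)$ and $\epsilon_0:=q+\kappa/q$. Then

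$$g(x)=\frac{x+b+O(\epsilon_0)}{1+bx+O(\epsilon_0)},$$

uniformly over complex $|x|\le1/b$.

Take $\varrho=\theta^{-1+1/(2n)}$. Since $1/b=\cosh\log(1/\theta)$, the ellipse of Property 1(c) lies in

$$|x|\le\cosh\big((1-\tfrac1{2n})\log\tfrac1\theta\big)\le\frac1b-\Omega(1/n).$$

So $|1+bx|=\Omega(1/n)$ inside the ellipse. If $n\epsilon_0$ is small, then $g$ is analytic there and $|g-\mu_b|=O(n^2\epsilon_0)$. Also $\varrho\ge\theta^{-1/2}$ and $\varrho^{-n}=\theta^{n-1/2}$. Property 1(c) and (3) give

$$E_n(g)\ge E_n(\mu_b)-E_n(g-\mu_b)\ge\theta^n\big(1-O(n^2\epsilon_0)\big).$$

Finally, $n^2\epsilon_0\le C_0c+2/(pC_0)$. For large $C_0$ and then small $c$,

$$E_n(g)\ge(1-\eta/3)\theta^n.\tag{4}$$

**Step 2: The likelihood is controlled on a large complex circle.** Let $P_x$ be the law of $\tau$ under $\beta$. For each path with $P_0(\tau)>0$, the ratio $J_x(\tau):=P_x(\tau)/P_0(\tau)$ is a polynomial in $x$. Other paths are impossible for every $x$. Put $r:=(20mq)^{-1/2}\ge2$. We claim that

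$$\mathbb E_{P_0}|J_x|^2\le25r^2\qquad\text{for all complex }|x|=r.\tag{5}$$

The left side equals $\sum_\tau|P_x(\tau)|^2/P_0(\tau)$, which is a sum over paths of products of nonnegative one-step weights. Steps that do not involve $x$ have their ordinary probabilities as weights.

Let $\xi:=\operatorname{Re}x$. Consider the action that can exit to $s_\pm$. Let $\beta_\pm$ be its probability under $\beta$, and let $y:=pq/\beta_\pm\le q$. Taking this action and exiting has weight $pq|1\pm x|^2\le4pqr^2$. Taking it and staying has weight

$$\beta_\pm\frac{|1-y\mp yx|^2}{1-y}=\beta_\pm-pq\Big(1\pm2\xi-\frac{yr^2}{1-y}\Big)\le\beta_\pm-pq\big(\tfrac12\pm2\xi\big).$$

Define $h_j:=B(1-2q\xi j)$ for $1\le j\le m$, with $B:=16r^2$, and let $h=1$ at $s_\pm$. Then $|h_j-B|\le2qrmB\le B/10$, so $h$ is positive. We show that, from each state $j$, the one-step weighted sum of $h$ is at most $h_j$.

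This weighted sum minus $h_j$, divided by $p$, has one contribution from $a_j^+$ and one from $a_j^-$. If $a_j^\pm$ cannot exit, it contributes $h_{j\pm1}-h_j=\mp2q\xi B$. If it can exit, then since $|\frac12\pm2\xi|\le\frac52r$, it contributes at most

$$4qr^2-q\big(\tfrac12\pm2\xi\big)h_j\le4qr^2-q\big(\tfrac12\pm2\xi\big)B+5q^2mr^2B=\mp2q\xi B.$$

The equality uses $qmr^2=1/20$ and $B=16r^2$. The two contributions therefore sum to at most zero at every state, including when $m=1$. By induction on the path length, the total weight of absorbed paths from state $1$ is at most $h_1\le1.1B\le25r^2$. This proves (5).

**Step 3: The two environments are indistinguishable.** Write $J_x=\sum_jJ^{(j)}x^j$, and let $\|\cdot\|$ be the $L^2(P_0)$ norm. Averaging (5) over the circle and using Parseval's identity gives $\|J^{(j)}\|\le5r^{1-j}$. The moments of $\lambda_\pm$ agree up to order $n$, so

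$$\Big\|\int J_x\,d\lambda_+-\int J_x\,d\lambda_-\Big\|\le2\sum_{j>n}5r^{1-j}\le20r^{-n}.$$

Take $\eta'=\eta/3$. With respect to the product of a uniform sign and $P_0$, the densities of $Q_\pm$ are at least $\eta/3$. They differ by at most $20r^{-n}$ in $L^2$. Bounding the KL divergence by the chi-squared divergence, and using $k\le(cH/n^2)^n$, we get

$$\mathrm{TV}(Q_+,Q_-)\le10(20mC_0c)^{n/2},$$

$$\mathrm{KL}(Q_+^{\otimes k}\|Q_-^{\otimes k})\le\frac{1200}\eta\,k\,(20mq)^n\le\frac{1200}\eta(20mC_0c)^n.$$

For small $c$, uniformly in $n\ge1$, the first bound is at most $\eta\theta^n/3$. By Pinsker's inequality, the second gives $\mathrm{TV}(Q_+^{\otimes k},Q_-^{\otimes k})<1-2\alpha$. Since $(1-\eta/3)^2-\eta/3\ge1-\eta$, Lemma 1 and (4) prove the theorem. ∎

## B Uncertainty Estimation

### B.1 Preliminary

We first express performance as a weighted average over deterministic policies. This determinant argument is standard; see [21] for its use in stochastic games and [22] for related perturbation bounds.

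For $\mathbf a\in\mathcal A^{\mathcal S}$, write $\pi(\mathbf a):=\prod_s\pi(\mathbf a_s|s)$. Let $P^\pi$ be the transition matrix of $\pi$ in $M$, and let $D(\pi):=\det(I-\gamma P^\pi)$.

**Lemma 2.** *For every policy $\pi$, $D(\pi)>0$ and*

$$\rho(\pi,M)=\frac{\sum_{\mathbf a}\pi(\mathbf a)D(\mathbf a)\rho(\mathbf a,M)}{\sum_{\mathbf a}\pi(\mathbf a)D(\mathbf a)}.$$

*Proof.* The function $y\mapsto\det(I-yP^\pi)$ equals one at zero and has no root in $[0,\gamma]$, so $D(\pi)>0$. By Cramer's rule, $D(\pi)\rho(\pi,M)$ is a fixed linear combination of determinants. Each is obtained by replacing one column of $I-\gamma P^\pi$ with the mean rewards. Row $s$ of each of these matrices, and of $I-\gamma P^\pi$, is the $\pi(\cdot|s)$-average of the corresponding rows for single actions. Multilinearity gives the stated numerator and denominator. ∎

The next lemma is the main step of the upper bound. The function in it can have poles on the boundary of its strip, so a bound on its modulus there is unavailable. We instead bound its imaginary part by the rate at which its denominator turns. No policy appears in this lemma, and $\pi$ denotes $3.14\ldots$ throughout it.

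**Lemma 3.** *Let $(X,Y)$ be a finitely supported random vector in $[-1,1]^2$. Let $f(\zeta):=\mathbb E[Ye^{\zeta X}]/\mathbb E[e^{\zeta X}]$ and $F(w):=f(2\operatorname{artanh}w)$. Then $F$ is analytic in the unit disk, and $|F(\theta)-\Lambda_n[F]|\le6\theta^n$ whenever $\theta^n\le1/3$.*

*Proof.* The map $2\operatorname{artanh}$ sends the disk conformally onto the strip $|\operatorname{Im}\zeta|<\pi/2$. There $Z(\zeta):=\mathbb Ee^{\zeta X}$ has positive real part, so $F$ is analytic. Its Taylor coefficients $F_j$ are real.

Both $F(\theta)$ and each $F_j$ vary continuously when $X$ is rescaled. We may therefore assume $\max|X|<1$. Then $f$ is bounded and continuous on the closed strip.

*The error as a boundary integral.* Let $\omega$ be the Poisson measure of the point $\theta$ on the unit circle. Since $\int\cos(j\varphi)\,d\omega=\theta^{|j|}$,

$$\frac{2\theta^n}{1-\theta^{2n}}\int\sin(j\varphi)\sin(n\varphi)\,d\omega=\frac{\theta^n(\theta^{|n-j|}-\theta^{n+j})}{1-\theta^{2n}}=\begin{cases}\theta^j-c_j,&j<n,\\ \theta^j,&j\ge n.\end{cases}$$

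The series $\operatorname{Im}F(e^{i\varphi})=\sum_jF_j\sin(j\varphi)$ converges in $L^2$. Hence

$$F(\theta)-\Lambda_n[F]=\frac{2\theta^n}{1-\theta^{2n}}\int\operatorname{Im}F(e^{i\varphi})\sin(n\varphi)\,d\omega.\tag{6}$$

*The imaginary part on the boundary.* For real $x$, let $\mathbb E_x$ denote expectation under the law tilted by $e^{xX}$. Put

$$a:=\mathbb E_x\cos\tfrac{\pi X}2>0,\qquad b:=\mathbb E_x\sin\tfrac{\pi X}2,\qquad\psi(x):=\arg Z(x+\tfrac{i\pi}2)\in(-\tfrac\pi2,\tfrac\pi2).$$

Since $|Y|\le1$ and the cosine is nonnegative,

$$(a^2+b^2)\,|\operatorname{Im}f(x+\tfrac{i\pi}2)|=\big|a\,\mathbb E_x[Y\sin\tfrac{\pi X}2]-b\,\mathbb E_x[Y\cos\tfrac{\pi X}2]\big|\le a+a|b|.\tag{7}$$

Similarly, $\psi'=\operatorname{Im}(Z'/Z)$ gives

$$(a^2+b^2)\,\psi'(x)=a\,\mathbb E_x[X\sin\tfrac{\pi X}2]-b\,\mathbb E_x[X\cos\tfrac{\pi X}2].\tag{8}$$

We use (8) twice. First, with $X'$ an independent copy of $X$ under the tilted law, its right side equals

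$$\tfrac12\,\mathbb E_x\big[(X-X')\sin\tfrac{\pi(X-X')}2\big]\ge0.$$

Thus $\psi'\ge0$ and $\int_{\mathbb R}\psi'\le\pi$.

Second, convexity gives $\tan(\pi|X|/4)\le|X|$, and hence $X\sin\frac{\pi X}2\ge1-\cos\frac{\pi X}2$. The right side of (8) is therefore at least $a(1-a)-a|b|$. Comparing with (7),

$$|\operatorname{Im}f(x+\tfrac{i\pi}2)|\le\psi'(x)+\frac{a^2+2a|b|}{a^2+b^2}\le\psi'(x)+\frac53.$$

*Integration.* In the strip, $\omega$ has density $\frac1{2\pi}\operatorname{sech}(x-\zeta_0)$ on each boundary line, where $\zeta_0=2\operatorname{artanh}\theta$. By conjugate symmetry,

$$\int|\operatorname{Im}F|\,d\omega\le\frac1\pi\int_{\mathbb R}\Big(\psi'(x)+\frac53\Big)\operatorname{sech}(x-\zeta_0)\,dx\le1+\frac53.$$

By (6), the error is at most $2\theta^n\cdot\frac98\cdot\frac83=6\theta^n$. ∎

### B.2 Proof of Theorem 3

Let $\ell(s,a)$ be $\log(\pi(a|s)/\beta(a|s))$ minus the midpoint of its range over $a$. Then $\pi_z\propto\beta e^{z\ell}$ and $\sum_s\max_a|\ell(s,a)|\le\Delta/2$.

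Draw $\mathbf a$ with probability proportional to $\beta(\mathbf a)D(\mathbf a)$, and set

$$X:=\frac2\Delta\sum_s\ell(s,\mathbf a_s)\in[-1,1],\qquad Y:=\rho(\mathbf a,M)\in[-1,1].$$

By Lemma 2, the function $F$ of Lemma 3 satisfies $F(w)=\rho(\pi_{z(w)},M)$ for real $w\in(-1,1)$. In particular, $F(\theta)=\rho(\pi,M)$.

**Second moment.** Let $r:=1/(6\sqrt H)$ and take complex $|w|\le r$. Then $|z(w)\ell|\le2\operatorname{artanh}r$, so $|e^{z(w)\ell}-1|\le2r/(1-r)$. Given the past and the current state, the next factor of $W^t(w)$ is $e^{z\ell}/\mathbb E_\beta e^{z\ell}$. It has mean one, and its second absolute moment is at most

$$1+\Big(\frac{2r}{1-3r}\Big)^2\le1+\frac1{2H}.$$

Therefore $\mathbb E|W^t(w)|^2\le(1+\frac1{2H})^{t+1}$. The Cauchy–Schwarz inequality and Parseval's identity on $|w|=r$ give

$$\mathbb E\,\Lambda_n[W^t]^2\le\Big(\sum_{j<n}c_j^2r^{-2j}\Big)\Big(1+\frac1{2H}\Big)^{t+1}\le\frac{V_n}3\Big(1+\frac1{2H}\Big)^{t+1}.$$

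The weights $(1-\gamma)\gamma^t$ sum to one, and $(1-\gamma)\sum_t\gamma^t(1+\frac1{2H})^{t+1}\le3$. By Jensen's inequality, $\mathbb E\hat\rho_n(\pi)^2\le V_n$. The terms with $t\ge T$ have total weight $\gamma^T$, so the same argument bounds the second moment of their sum by $\gamma^TV_n$. This proves that (2) converges in $L^2$, and it gives the truncation bound of Section 4.

**Bias.** By the same moment bound, $(1-\gamma)\sum_t\gamma^t\mathbb E[R^tW^t(w)]$ converges uniformly on $|w|\le r$. For real $w$ it equals $F(w)$, because per-decision importance sampling is unbiased. The two analytic functions therefore have the same Taylor coefficients, and $\mathbb E\hat\rho_n(\pi)=\Lambda_n[F]$. Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 4

Fix $\pi\in\Pi$, and condition on the history before episode $i$, including $\beta_i$. By Assumption 1, this does not change the law of $M_i$. By Theorem 3, the conditional mean of $\hat\rho_n(\pi,i)$ is within $6\theta^n$ of $\rho(\pi,i)$, and its conditional second moment is at most $V_n$. Since $e^{\pm\chi(y)}\le1\pm y+y^2/2$,

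$$\mathbb E\big[e^{\pm\chi(\lambda v_i\hat\rho_n(\pi,i))}\,\big|\,\text{history}\big]\le\exp\Big(\pm\lambda v_i\rho(\pi,i)+6\lambda|v_i|\theta^n+\tfrac12\lambda^2v_i^2V_n\Big).$$

Assumption 1 also gives $\sum_iv_i\rho(\pi,i)=\rho(\pi,k+\delta)$. Iterate the bound over $i$ and apply Markov's inequality. For each sign, with probability at least $1-e^{-L}$,

$$\pm\big(\tilde\rho(\pi)-\rho(\pi,k+\delta)\big)\le6\|v\|_1\theta^n+\tfrac12\lambda\|v\|_2^2V_n+\frac L\lambda=\mathrm{rad}.$$

A union bound over the signs and over $\Pi$ proves the first claim.

On this event, every estimated difference in performance is accurate to $2\,\mathrm{rad}$. A candidate that passes the test is therefore strictly better than $\pi^{\rm safe}$. If some policy's true advantage exceeds $4\,\mathrm{rad}$, its estimated advantage exceeds $2\,\mathrm{rad}$, and so $\pi_c$ passes. ∎

## C Proof of Theorem 5

For the upper bounds, apply Theorem 4 with $\Pi=\{\pi,\beta\}$ and the constant basis. Then $\mathrm{rad}=6\theta^n+\sqrt{2V_nL/k}$.

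**(a)** For each $\eta>0$, the conditions of Theorem 2 hold at all large $H$. This gives the lower bound. If $\theta^n\le1/3$, then $V_n/k\to0$, so $\mathrm{rad}\to6\theta^n$. If $\theta^n>1/3$, the constant estimate zero has error at most $1<6\theta^n$.

**(b)** Put $n_\epsilon:=\log(1/\epsilon)/\log(1/\theta)$. Then $n_\epsilon\to\infty$ and $n_\epsilon=H^{o(1)}$.

For the lower bound, take $\eta=1/2$ and the largest $n$ with $\theta^n\ge2\epsilon$. Then $n=n_\epsilon-O(1)$, and Theorem 2 gives

$$N(\epsilon,H)\ge(cH/n^2)^n=H^{(1-o(1))n_\epsilon}.$$

For the upper bound, take the smallest $n$ with $28\theta^n<\epsilon$, so that $n=n_\epsilon+O(1)$. Let $k=\lceil2V_nL\theta^{-2n}\rceil$. Then $4\,\mathrm{rad}\le28\theta^n<\epsilon$, and Theorem 4 gives

$$N(\epsilon,H)\le k=H^{(1+o(1))n_\epsilon}.\qquad∎$$
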